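\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\msig}{\widetilde\sigma_{\bar x}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Necessity of Second-Order Sequential Optimality Conditions for Nonlinear Semidefinite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
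\maketitle

\begin{abstract}
Li, Yamakawa and Fukuda proved that every local minimizer of a nonlinear semidefinite optimization problem satisfies the second-order complementary approximate Karush-Kuhn-Tucker (CAKKT2) conditions, with no constraint qualification. Their proof uses nonsmooth second-order calculus and the formula for the Clarke subdifferential of the projection onto the semidefinite cone. We prove the same theorem by the ordinary second derivative test. A Schur complement provides a twice continuously differentiable function that touches the quadratic penalty function from above. On the perturbed critical subspace, the Hessian of this function is exactly the Hessian of the Lagrangian plus the modified sigma-term. No eigenvalue, eigenvector or projection is differentiated. The same function also gives a short convergence proof for their penalty method.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 90C22; 90C30; 90C46

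\section{Introduction}

This paper concerns the nonlinear semidefinite optimization problem
\begin{equation}\tag{NSDP}\label{NSDP}
\begin{aligned}
&\underset{x\in\R^n}{\text{minimize}} && f(x)\\
&\text{subject to} && h(x)=0,\quad G(x)\succeq 0,
\end{aligned}
\end{equation}
whose data $f\colon\R^n\to\R$, $h\colon\R^n\to\R^p$ and $G\colon\R^n\to\Sy^m$ are of class $C^2$. Here $\Sy^m$ is the space of real symmetric matrices of order $m$, and $X\succeq0$ means that $X$ lies in the positive semidefinite cone $\Sy^m_+$.

Without a constraint qualification (CQ), a local minimizer may have no Lagrange multipliers. Sequential optimality conditions avoid this difficulty by asking only that the Karush-Kuhn-Tucker (KKT) conditions hold asymptotically along a sequence. For nonlinear programming (NLP), the approximate KKT (AKKT) and complementary AKKT (CAKKT) conditions appear in~\cite{AHM11,AMS10}, and their second-order versions, AKKT2 and CAKKT2, in~\cite{AHRS17,Hae18}. The first-order conditions were carried over to conic problems in~\cite{AHV20,AFHSS24}, and the second-order ones to second-order cone problems in~\cite{FO23}.

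For~\eqref{NSDP}, second-order conditions contain a curvature term, called the sigma-term. Building on the penalty analysis of Fukuda, Haeser and Mito~\cite{FHM23}, Li, Yamakawa and Fukuda~\cite{LYF25} defined AKKT2 and CAKKT2 in this setting. Their main result~\cite[Theorem~4.6]{LYF25} is that every local minimizer satisfies CAKKT2.

Their proof, the only one known to us, minimizes a quadratic penalty function that need not be twice differentiable. It therefore invokes a second-order condition for $C^{1,1}$ functions~\cite{HSN84}, a chain rule for generalized Jacobians, and the description of the Clarke subdifferential of the projection onto $\Sy^m_+$~\cite{Sun06}. A computation with four groups of eigenvalues bounds the resulting expression by the sigma-term~\cite[Lemma~4.3]{LYF25}. A further lemma converts that term into the modified sigma-term used in the definition~\cite[Lemma~4.5]{LYF25}. Yamakawa~\cite{Yam25} later designed an algorithm with a $C^2$ penalty function, quoting the necessity theorem from~\cite{LYF25}. That function avoids generalized Hessians, but one must then establish the derivative of the matrix function induced by $t\mapsto\max\{t,0\}^3$.

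We observe that the penalty function need not be differentiated at all. If a smooth function lies above it and agrees with it at a local minimizer, then that point is also a local minimizer of the smooth function. This leads to the following contributions.
\begin{itemize}
\item \textbf{A smooth majorant:} We write down such a function using a Schur complement. The modified sigma-term and the equations of the perturbed critical subspace both appear in an exact formula for its Hessian (Lemma~\ref{lem:major}).
\item \textbf{An elementary proof of necessity:} We deduce the theorem of~\cite{LYF25} from the first and second derivative tests (Theorem~\ref{thm:main}). The hypotheses, the points and the multipliers are the same as there, and the proof uses only linear algebra and calculus.
\item \textbf{The penalty method:} We show that the same majorant replaces the two lemmas above in the convergence analysis of the algorithm of~\cite{LYF25} (Theorem~\ref{thm:alg}).
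\end{itemize}

Several ingredients are due to others. Penalization with a quartic regularization term is the standard route to second-order conditions of this kind~\cite{AMS07,AHRS17,FHM23,LYF25}. In NLP, comparing the nonsmooth quadratic penalty with a smooth function, through $\max\{g,0\}^2\le g^2$, is a familiar device; cf.~\cite{ABMS10,AHRS17}. It is also classical that Schur complements describe the semidefinite cone locally and account for its curvature; see~\cite{For00,Jar12} for elementary treatments of the sigma-term under CQs. Squared slack variables give another elementary derivation of that term at KKT points~\cite{LFF18,DW25}. What we add is the use of a shifted Schur complement, taken at a possibly infeasible point, as a majorant of the penalty.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:existing} states the conditions to be verified. The proof is in Section~\ref{sec:validity}. Section~\ref{sec:alg}, which is not needed for it, treats the penalty method, and Section~\ref{sec:conclusion} concludes.

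\section{Preliminaries}\label{sec:pre}

Vectors carry the Euclidean norm, and $\B(x,\delta)$ is the closed ball of radius $\delta$ about $x$. For matrices we use $\inner XY\coloneqq\operatorname{tr}(X^\top Y)$, its norm $\fro{\cdot}$, and the corresponding distance $\dist$. The Jordan product is $X\circledcirc Y\coloneqq(XY+YX)/2$. The eigenvalues of $X\in\Sy^m$ are $\lambda_1(X)\ge\dots\ge\lambda_m(X)$. If $X=\sum_i\lambda_iu_iu_i^\top$ with orthonormal $u_i$, we put $[X]_+\coloneqq\sum_i\max\{\lambda_i,0\}u_iu_i^\top$, so that $X=[X]_+-[-X]_+$. Blocks of a partitioned matrix may be empty, and products over an empty dimension are zero.

We need two elementary facts about the distance to the cone.

\begin{lemma}\label{lem:dist}
Let $X\in\Sy^m$.
\begin{enumerate}
\item[\rm(i)] We have $\dist(X,\Sy^m_+)=\fro{[-X]_+}$.
\item[\rm(ii)] Suppose that $Q^\top XQ=\left[\begin{smallmatrix}A&B\\B^\top&C\end{smallmatrix}\right]$ with $Q$ orthogonal and $A\succ0$. Then, for every $Z\succeq0$ of the size of $C$,
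\[
\dist(X,\Sy^m_+)\le\fro{C-B^\top A^{-1}B-Z}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $Y\succeq0$, then $\fro{X-Y}^2\ge\sum_i(\lambda_i-u_i^\top Yu_i)^2\ge\sum_{\lambda_i<0}\lambda_i^2$, with equality for $Y=[X]_+$.

(ii) The distance is invariant under orthogonal changes of basis. Replacing the block $C$ by $B^\top A^{-1}B+Z$ produces the matrix
\[
\begin{bmatrix}A\\B^\top\end{bmatrix}A^{-1}\begin{bmatrix}A&B\end{bmatrix}
+\begin{bmatrix}0&0\\0&Z\end{bmatrix}\succeq0.\qedhere
\]
\end{proof}

Let $\F$ be the feasible set of~\eqref{NSDP}. For $\rho>0$, the quadratic penalty function is
\[
\phi_\rho\coloneqq f+\rho\Pen,\qquad\text{where}\quad
\Pen(x)\coloneqq\tfrac12\|h(x)\|^2+\tfrac12\fro{[-G(x)]_+}^2 .
\]
By Lemma~\ref{lem:dist}(i), $\Pen$ is continuous and vanishes exactly on $\F$.

\section{Existing optimality conditions}\label{sec:existing}

The definitions in this section are those used in~\cite{LYF25}. The Lagrangian of~\eqref{NSDP} is
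\[
L(x,\mu,\Omega)\coloneqq f(x)-\inner{\mu}{h(x)}-\inner{\Omega}{G(x)}.
\]

\begin{definition}\label{def:first}
Let $\bar x\in\F$, and let $\{(x^k,\mu^k,\Omega_k)\}\subset\R^n\times\R^p\times\Sy^m_+$ satisfy $x^k\to\bar x$ and $\nabla_xL(x^k,\mu^k,\Omega_k)\to0$. It is a \emph{CAKKT sequence} if $G(x^k)\circledcirc\Omega_k\to0$. It is an \emph{AKKT sequence} if there are orthogonal matrices $Q_k\to Q$ such that $Q^\top G(\bar x)Q$ and all $Q_k^\top\Omega_kQ_k$ are diagonal, and $(Q_k^\top\Omega_kQ_k)_{jj}=0$ for large $k$ whenever $(Q^\top G(\bar x)Q)_{jj}>0$.
\end{definition}

Fix $\bar x\in\F$ and let $r$ be the rank of $G(\bar x)$. Since eigenvalues are continuous, there is $\nu>0$ such that, for every $y\in\B(\bar x,\nu)$, the $r$ largest eigenvalues of $G(y)$ are positive and strictly greater than the remaining ones. For such $y$, choose an orthogonal matrix $[U,V]$, where $U$ has $r$ columns, with
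\begin{equation}\label{eq:spec}
[U,V]^\top G(y)[U,V]=\diag\bigl(\lambda_1(G(y)),\dots,\lambda_m(G(y))\bigr)
=\begin{bmatrix}\Lambda&0\\0&\Gamma\end{bmatrix},\qquad \Sy^r\ni\Lambda\succ0 .
\end{equation}
The diagonal entries of $\Gamma$ may have any sign. Put $M(y)\coloneqq U\Lambda^{-1}U^\top$. The \emph{modified sigma-term} $\msig(y,\Omega)\in\Sy^n$ has the entries $2\inner{\Omega}{\partial_iG(y)M(y)\partial_jG(y)}$. Equivalently,
\begin{equation}\label{eq:sigma}
d^\top\msig(y,\Omega)d=2\inner{\Omega}{HM(y)H},\qquad\text{where}\quad H=\D G(y)[d]\coloneqq\sum_{i=1}^n d_i\,\partial_iG(y).
\end{equation}
The \emph{perturbed critical subspace} is
\[
S(y,\bar x)\coloneqq\{d\in\R^n:\ \D h(y)d=0,\ \ V^\top\D G(y)[d]\,V=0\}.
\]
The eigenvalue gap determines the column spaces of $U$ and $V$, so these objects do not depend on the choice made in~\eqref{eq:spec}. In~\cite{LYF25}, $S(y,\bar x)$ is written with another orthonormal basis of the column space of $V$. This replaces $V$ by $VR$ with $R$ orthogonal and gives the same set.

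\begin{definition}[{\cite[Definitions~4.1 and~4.2]{LYF25}}]\label{def:second}
A point $\bar x\in\F$ satisfies \emph{CAKKT2} (respectively, \emph{AKKT2}) if there are a CAKKT (respectively, AKKT) sequence $\{(x^k,\mu^k,\Omega_k)\}$ for $\bar x$ and positive numbers $\varepsilon_k\to0$ such that, for all large $k$,
\begin{equation}\label{eq:second}
d^\top\bigl(\nabla^2_{xx}L(x^k,\mu^k,\Omega_k)+\msig(x^k,\Omega_k)\bigr)d\ge-\varepsilon_k\|d\|^2\qquad\forall d\in S(x^k,\bar x).
\end{equation}
\end{definition}

\section{Necessity of the AKKT2-type conditions}\label{sec:validity}

We first construct the majorant. It is the quadratic penalty function of a problem that has only equality constraints.

\begin{lemma}\label{lem:major}
Let $\bar x\in\F$, $y\in\B(\bar x,\nu)$ and $\rho>0$, and set $\mu\coloneqq-\rho h(y)$ and $\Omega\coloneqq\rho[-G(y)]_+$. There is a $C^2$ function $q$ on a neighborhood of $y$ such that $q\ge\phi_\rho$, $q(y)=\phi_\rho(y)$, $\nabla q(y)=\nabla_xL(y,\mu,\Omega)$, and, for all $d\in\R^n$,
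\begin{equation}\label{eq:hess}
d^\top\nabla^2q(y)d=d^\top\bigl(\nabla^2_{xx}L(y,\mu,\Omega)+\msig(y,\Omega)\bigr)d
+\rho\|\D h(y)d\|^2+\rho\fro{V^\top\D G(y)[d]\,V}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $U,V,\Lambda,\Gamma$ from~\eqref{eq:spec} and keep them fixed while $x$ varies. Write
\[
[U,V]^\top G(x)[U,V]=\begin{bmatrix}A(x)&B(x)\\B(x)^\top&C(x)\end{bmatrix},
\qquad\text{so that}\quad A(y)=\Lambda,\quad B(y)=0,\quad C(y)=\Gamma .
\]
On the neighborhood of $y$ where $A(x)\succ0$, define the $C^2$ functions
\[
c(x)\coloneqq C(x)-B(x)^\top A(x)^{-1}B(x)-[\Gamma]_+,\qquad
q(x)\coloneqq f(x)+\tfrac\rho2\|h(x)\|^2+\tfrac\rho2\fro{c(x)}^2 .
\]
Lemma~\ref{lem:dist} with $Z=[\Gamma]_+$ gives $q\ge\phi_\rho$. Since $c(y)=-[-\Gamma]_+$ and $[-G(y)]_+=V[-\Gamma]_+V^\top$, we have $q(y)=\phi_\rho(y)$ and $\rho Vc(y)V^\top=-\Omega$.

Fix $d$. Let primes denote derivatives at $t=0$ along the line $x=y+td$, and put $H\coloneqq G'$. Because $B(y)=0$, we have $B(y+td)=tU^\top HV+o(t)$, and hence
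\[
(B^\top A^{-1}B)(y+td)=t^2\,V^\top HM(y)HV+o(t^2).
\]
Thus $c'=V^\top HV$ and $c''=V^\top\bigl(G''-2HM(y)H\bigr)V$. Using $\rho h(y)=-\mu$ and $\rho Vc(y)V^\top=-\Omega$, the product rule gives
\begin{align*}
q'&=f'-\inner{\mu}{h'}-\inner{\Omega}{G'},\\
q''&=f''-\inner{\mu}{h''}-\inner{\Omega}{G''}+2\inner{\Omega}{HM(y)H}+\rho\|h'\|^2+\rho\fro{V^\top HV}^2 .
\end{align*}
By~\eqref{eq:sigma}, these are the two asserted formulas.
\end{proof}

We can now prove the theorem of Li, Yamakawa and Fukuda.

\begin{theorem}\label{thm:main}
Every local minimizer $\bar x$ of~\eqref{NSDP} satisfies CAKKT2 and AKKT2.
\end{theorem}

\begin{proof}
First, we construct the sequence by the usual penalty argument. Choose $\delta\in(0,\nu]$ such that $\bar x$ minimizes $f$ on $\F\cap\B(\bar x,\delta)$, and let $0<\rho_k\to\infty$. Let $x^k$ minimize the continuous function $\phi_{\rho_k}(x)+\frac14\|x-\bar x\|^4$ on $\B(\bar x,\delta)$. Comparison with $\bar x$ gives
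\begin{equation}\label{eq:compare}
f(x^k)+\rho_k\Pen(x^k)+\tfrac14\|x^k-\bar x\|^4\le f(\bar x).
\end{equation}
As $f$ is bounded on the ball, $\Pen(x^k)\to0$. Every accumulation point $z$ of $\{x^k\}$ is therefore feasible and satisfies $f(z)+\frac14\|z-\bar x\|^4\le f(\bar x)\le f(z)$. Hence $x^k\to\bar x$, and~\eqref{eq:compare} now shows that $\rho_k\Pen(x^k)\to0$. Set $\mu^k\coloneqq-\rho_kh(x^k)$ and $\Omega_k\coloneqq\rho_k[-G(x^k)]_+\succeq0$. Since $G(x^k)\circledcirc\Omega_k=-\rho_k[-G(x^k)]_+^2$, we get
\begin{equation}\label{eq:compl}
\fro{G(x^k)\circledcirc\Omega_k}\le\rho_k\fro{[-G(x^k)]_+}^2\le2\rho_k\Pen(x^k)\to0 .
\end{equation}

Next, let $k$ be so large that $x^k$ is interior to the ball, and let $q_k$ be given by Lemma~\ref{lem:major} with $y=x^k$ and $\rho=\rho_k$. Since $q_k\ge\phi_{\rho_k}$ with equality at $x^k$, the point $x^k$ is an unconstrained local minimizer of the $C^2$ function $q_k(x)+\frac14\|x-\bar x\|^4$. With $e^k\coloneqq x^k-\bar x$, the first and second derivative tests give
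\begin{gather*}
\nabla_xL(x^k,\mu^k,\Omega_k)=\nabla q_k(x^k)=-\|e^k\|^2e^k\to0,\\
d^\top\nabla^2q_k(x^k)d\ge-\|e^k\|^2\|d\|^2-2\inner{e^k}{d}^2\ge-3\|e^k\|^2\|d\|^2\qquad\forall d\in\R^n .
\end{gather*}
For $d\in S(x^k,\bar x)$, the last two terms of~\eqref{eq:hess} vanish. Thus~\eqref{eq:second} holds with $\varepsilon_k\coloneqq3\|e^k\|^2+1/k$, and $\bar x$ satisfies CAKKT2.

Finally, let $Q_k$ and $\Gamma_k$ be the matrices $[U,V]$ and $\Gamma$ of~\eqref{eq:spec} at $y=x^k$, and pass to a subsequence with $Q_k\to Q$. Then $Q^\top G(\bar x)Q$ is diagonal, and its positive entries are the first $r$. The matrix $Q_k^\top\Omega_kQ_k=\diag(0,\rho_k[-\Gamma_k]_+)$ is diagonal and vanishes in those positions. Hence AKKT2 holds as well.
\end{proof}

\begin{remark}
The conditions have also been stated with the unmodified sigma-term, in which the Moore-Penrose inverse $G(y)^\dagger=M(y)+V\Gamma^\dagger V^\top$ replaces $M(y)$; see~\cite[Definitions~6 and~7]{Yam25}. The proof covers that version too. For $\Omega=\rho V[-\Gamma]_+V^\top$, the replacement adds $2\rho\inner{[-\Gamma]_+}{(V^\top HV)\Gamma^\dagger(V^\top HV)}$ to~\eqref{eq:sigma}, and this is zero for $d\in S(y,\bar x)$.
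\end{remark}

\section{Application to the penalty method}\label{sec:alg}

The subdifferential of the projection is used a second time in~\cite{LYF25}, to analyze an algorithm. We show that Lemma~\ref{lem:major} suffices there as well.

The squared distance to a closed convex set has a Lipschitz gradient, so $\phi_\rho$ has a locally Lipschitz gradient. Its generalized Hessian $\partial^2\phi_\rho(y)$ is, by definition, the convex hull of all limits of $\nabla^2\phi_\rho(y^j)$, where $y^j\to y$ and $\nabla\phi_\rho$ is differentiable at each $y^j$. Given positive numbers $\rho_k\to\infty$ and $\varepsilon_k\to0$, the iterates of~\cite[Algorithm~1]{LYF25} satisfy
\begin{equation}\label{eq:alg}
\|\nabla\phi_{\rho_k}(x^k)\|\le\varepsilon_k,\qquad
W_k\succeq-\varepsilon_kI\quad\text{for some }W_k\in\partial^2\phi_{\rho_k}(x^k).
\end{equation}

\begin{lemma}\label{lem:clarke}
In the setting of Lemma~\ref{lem:major}, suppose that $\|y-\bar x\|<\nu$. Then $\nabla\phi_\rho(y)=\nabla_xL(y,\mu,\Omega)$, and $W\preceq\nabla^2q(y)$ for every $W\in\partial^2\phi_\rho(y)$.
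\end{lemma}

\begin{proof}
Fix $d$, and denote the right-hand side of~\eqref{eq:hess} by $\theta(y)$, with $\mu$, $\Omega$ and $V$ now depending on $y$. The function $q-\phi_\rho$ has a local minimum at $y$. This gives the gradient formula. It also gives $d^\top\nabla^2\phi_\rho(y)d\le\theta(y)$ at each point $y$ of the open ball at which $\nabla\phi_\rho$ is differentiable. If $\theta$ is continuous, this inequality passes to limits and convex combinations, which proves the lemma.

To check continuity, let $y^j\to y$. Every subsequence has a further subsequence along which the orthogonal matrices in~\eqref{eq:spec} converge. Their limit gives a decomposition~\eqref{eq:spec} at $y$. Since $\theta(y)$ does not depend on the decomposition chosen, $\theta(y^j)\to\theta(y)$.
\end{proof}

The next statement is~\cite[Theorem~5.3]{LYF25}.

\begin{theorem}\label{thm:alg}
Let $\bar x$ be an accumulation point of a sequence satisfying~\eqref{eq:alg}. Suppose that $\Pen(x)\le\psi(x)\|\nabla\Pen(x)\|$ in a neighborhood of $\bar x$, where $\psi$ is continuous and $\psi(\bar x)=0$. Then $\bar x$ satisfies CAKKT2 and AKKT2.
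\end{theorem}

\begin{proof}
The hypothesis at $x=\bar x$ gives $\bar x\in\F$. Pass to a subsequence with $x^k\to\bar x$, and define $\mu^k$ and $\Omega_k$ as in Theorem~\ref{thm:main}. For large $k$,
\[
\rho_k\Pen(x^k)\le|\psi(x^k)|\,\|\nabla\phi_{\rho_k}(x^k)-\nabla f(x^k)\|
\le|\psi(x^k)|\bigl(\varepsilon_k+\|\nabla f(x^k)\|\bigr)\to0,
\]
so~\eqref{eq:compl} holds. Let $q_k$ be the majorant at $x^k$. Lemma~\ref{lem:clarke} and~\eqref{eq:alg} give $\|\nabla_xL(x^k,\mu^k,\Omega_k)\|\le\varepsilon_k$ and $\nabla^2q_k(x^k)\succeq W_k\succeq-\varepsilon_kI$. Now~\eqref{eq:hess} yields~\eqref{eq:second}, and hence CAKKT2. The last paragraph of the proof of Theorem~\ref{thm:main} gives AKKT2.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof that local minimizers of~\eqref{NSDP} satisfy CAKKT2 and AKKT2 without any CQ. At each minimizer of the regularized penalty function, the semidefinite constraint can be replaced by one smooth matrix equation $c(x)=0$. The first derivatives of $h$ and $c$ define the perturbed critical subspace, and the second derivative of $c$ supplies the modified sigma-term. The geometry of the cone enters the second-order argument through Lemma~\ref{lem:dist}. An analogue of that lemma is therefore a natural starting point for the extension to symmetric cones proposed in~\cite{LYF25}.

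\end{document}
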